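# Few-Cycle Optimization of Push Advertising Campaigns beyond Big-Data Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the push-advertising problem of Wang, Truong, Zhu and Zhang. A platform sends one message to each of $n$ users with known clickthrough probabilities, is paid per click up to the advertisers' budgets, and sees responses only between a few sending cycles. The number of messages and their rewards are fixed. Those authors proved that two cycles achieve regret $O(n^{1/4}\log n)$ against the best fully adaptive policy under three conditions: budgets are proportional to $n$, all users prefer the one unbudgeted message, and user profiles are sampled from a density bounded away from zero.

We show that two cycles achieve regret $O((n\log n)^{1/4})$ with none of these conditions, and that this order is optimal in the worst case. If the first two conditions hold and near-certain clickers cannot almost fill a budget, then any fixed number $K$ of cycles achieves regret $O(n^{2^{-K}}(\log n)^{1/2-2^{-K}})$, which is again optimal in the worst case. Under all three conditions, $\lceil\log_2\log n\rceil$ cycles give bounded regret almost surely, and on some such instances this many cycles are necessary up to an additive constant. The main step is to show that all near-optimal policies generate almost the same variance in every direction that matters for revenue.

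## 1. Introduction

A platform that advertises through mobile push notifications knows its audience in advance, but does not know who will click. It would like to watch the responses and stop sending an advertisement once its budget is spent. Responses take hours, so a day leaves room for only a few rounds of feedback. How much revenue does this restriction cost?

Wang, Truong, Zhu and Zhang, henceforth WTZZ, formulated this problem for Alibaba's mobile app. Their Reservation Algorithm holds some users back for a second cycle. Their main result (WTZZ, Theorem 8) bounds its regret by $O(t^{1/4}\log t)$, where $t$ is proportional to the number $n$ of users. The proof compares the algorithm with a linear program. It relies on *big-data scaling*, in which profiles fill a whole region with positive density, so that the value of the program is smooth in the budgets. For other user pools this comparison cannot succeed.

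**Example 1.** There are two messages and an even number $n$ of users, and every clickthrough probability is $1/2$. Message 1 pays 1 per click without limit. Message 2 pays 2 per click for at most $n/2$ clicks. The linear program has value $n$. Under any policy that contacts everyone, the total number $N$ of clicks is binomial, and the reward is at most $N+\min(N,n/2)$. Even the best fully adaptive policy therefore falls short of the linear program by at least $\mathbf E(n/2-N)^+\sim\sqrt{n/(8\pi)}$.

To go below $\sqrt n$ in general, one must understand the optimal policy itself. That policy may have many almost equally profitable assignments with very different variances, and it may switch among them as clicks arrive. We show that it gains very little by doing so.

### 1.1. Overview of Algorithms and Contributions

For $K\ge1$, define
$$\Phi_K(n)=n^{2^{-K}}\bigl(1+2^{-K}\log n\bigr)^{1/2-2^{-K}}.$$
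Thus $\Phi_1=\sqrt n$, $\Phi_2\asymp(n\log n)^{1/4}$ and $\Phi_3\asymp n^{1/8}(\log n)^{3/8}$. For $K\ge\log_2\log n$ we have $\Phi_K\asymp1$.

We give two algorithms. *Hedged Reservation* uses two cycles, and *Iterated Reservation* uses $K$. Our main result, Theorem 4, gives the following bounds for a fixed set of messages and rewards, with constants independent of $K$.

| Conditions | Cycles | Regret |
|---|---|---|
| (i) Arbitrary probabilities and budgets | $2$ | $O((n\log n)^{1/4})$ |
| (ii) Preferred unbudgeted message, linear budgets, few near-certain clickers | $K$ | $O(\Phi_K(n)+\log n)$ |
| (iii) Preferred unbudgeted message, linear budgets, big-data scaling (the setting of WTZZ) | $K$ | $O(\Phi_K(n))$ almost surely |

Theorem 5 gives a lower bound of order $\Phi_K(n)$ for every $K$-cycle policy, up to an additive $O(\log n)$ in setting (ii) and $O(1)$ in setting (iii). It applies whenever clickthrough probabilities stay away from 1 and some budget is strictly binding. The first row is therefore optimal in the worst case, as is the second for each fixed $K$. In the third row, bounded regret can require $\log_2\log n-O(1)$ cycles.

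We do not know whether the assumptions can be dropped entirely for $K\ge3$, or whether the additive $\log n$ in (ii) is needed.

## 2. Literature Review

The closest work is WTZZ, and we know of no later improvement of their bound. We take four ideas from them: treating click noise as a perturbation of capacity, bounding the sensitivity of the optimal assignment, reserving users by ratios of clickthrough probabilities, and counting profiles in cells. Their sensitivity bound requires a preferred unbudgeted message, whereas our Lemma 1 does not.

Re-solving has been studied extensively in network revenue management (Reiman and Wang 2008, Jasin and Kumar 2012). Bumpensanti and Wang (2020) obtain bounded loss with $O(\log\log T)$ re-solves over a horizon $T$, even under degeneracy. In those models arrivals are exogenous and inventory is observed throughout. Here the policy chooses the distribution of the noise and observes it only between cycles.

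Bartroff (2006) samples a Brownian motion in stages until it crosses a boundary. The schedule $x\mapsto\sqrt{x\log x}$ and the functions $x^{2^{-K}}(\log x)^{1/2-2^{-K}}$ appear in his work, and our Lemma 7 is a Bernoulli counterpart of his lower bound. His problem has one process and no assignment decision. Doubly logarithmic numbers of rounds also arise in batched bandits (Perchet et al. 2016), where the difficulty is learning.

Yan, Wang and Ying (2024) replace a loose fluid bound by a Gaussian approximation in degenerate restless bandits. Their near-optimality theorem assumes that the fluid optimum is unique. Our benchmark is similar in spirit, but we allow arbitrary ties and near-ties.

Finally, Lemma 3 adapts known techniques for martingale central limit theorems. These are Lindeberg replacement with Gaussian completion (Röllin 2018, Belloni and Oliveira 2018) and a log-determinant summation (Wu, Wei and Rinaldo 2025). We prove the version we need.

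## 3. Model Formulation

There are $n$ users and $m\ge2$ messages.

**Clickthroughs.** A user $i$ who receives message $j$ clicks with known probability $p_{ij}\in[0,1]$, independently of everything else. Each user receives at most one message.

**Rewards and capacities.** If message $j$ collects $D_j$ clicks, it earns $r_j\min(D_j,c_j)$, where $r_j>0$. We have $c_1=\infty$ and $0\le c_j<\infty$ for $j\ge2$. Giving message 1 to leftover users in the last cycle cannot hurt, so we assume that every user is contacted.

**Cycles.** In each cycle, a policy chooses some uncontacted users and their messages. It may use its own randomness and the responses from earlier cycles.

The following assumptions are used only where stated. Fix $\kappa\in(0,1)$.

**Assumption 1 (Preferred message, linear budgets).** *For all $i$ and $j$, $p_{i1}\ge p_{ij}$, $r_j\ge r_1$ and $c_j\ge\kappa n$.*

**Assumption 2 (Few near-certain clickers).** *For each $j\ge2$, at most $(1-\kappa)c_j$ users have $p_{ij}>1-\kappa$.*

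**Assumption 3 (Big-data scaling).** *The profiles $(p_{i1},\dots,p_{im})$ are independent draws from a fixed density on $\mathcal P=\{p\in[0,\bar p]^m:p_1\ge p_j\ \forall j\}$, where $0<\bar p\le1$. The density is bounded below by a positive constant.*

Setting (i) imposes no assumption. Setting (ii) imposes Assumptions 1 and 2, and setting (iii) imposes Assumptions 1 and 3. In setting (iii), expectations are conditional on the profiles, and statements hold almost surely for all large $n$.

## 4. Performance Measure

Let $V^\Pi$ be the expected reward of a policy $\Pi$, and let $V^{OPT}$ be its maximum when the number of cycles is unlimited. The *regret* of $\Pi$ is $V^{OPT}-V^\Pi$.

The letter $C$ and the notation $O(\cdot)$ involve constants that depend only on $m$, $r$ and the parameters of the assumptions in force. Regret is always at most $Cn$, so we take $n$ large.

We work with pools in *general position*: all $p_{ij}>0$, and $p_{ij}p_{lk}\ne p_{ik}p_{lj}$ whenever $i\ne l$ and $j\ne k$. This holds almost surely under Assumption 3. Otherwise, it can be arranged by moving each probability by at most $n^{-2}$ while preserving the weak inequalities imposed on the probabilities. Under the natural coupling, some response changes with probability at most $1/n$, so the value of every policy changes by $O(1)$. It therefore suffices to run and analyze our algorithms with the perturbed probabilities.

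## 5. Linear-Programming Formulation and Sensitivity

An *allocation* is a matrix $x\ge0$ with $\sum_jx_{ij}=1$. An *assignment* $y$ is an integral allocation, and $y(i)$ is the message it gives to user $i$. For a vector $b$ with $b_1=\infty$ and arbitrary real $b_2,\dots,b_m$, let
$$L_j(x)=\sum_ip_{ij}x_{ij},\qquad F(x,b)=\sum_jr_j\min(L_j(x),b_j),\qquad V(b)=\max_xF(x,b).$$
Then $V(c)$ is the linear-programming bound of WTZZ. For capacity differences and noise vectors, $\|z\|=\max_{j\ge2}|z_j|$.

A *price vector* $w$ has $w_1=r_1$ and $0\le w_j\le r_j$. Put
$$u_i(w)=\max_jw_jp_{ij},\qquad H(w,b)=\sum_iu_i(w)+\sum_{j\ge2}(r_j-w_j)b_j.$$
Duality gives $V(b)=\min_wH(w,b)$, and we call any minimizer *optimal at $b$*. The functions $F$, $H$ and $V$ are $C$-Lipschitz in $b$. Direct calculation gives
$$H(w,b)-F(x,b)=\sum_{i,j}x_{ij}\bigl(u_i(w)-w_jp_{ij}\bigr)+\sum_{j\ge2}\Bigl[w_j(L_j(x)-b_j)^++(r_j-w_j)(b_j-L_j(x))^+\Bigr].\tag{1}$$
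Every term is nonnegative, and all terms vanish when $x$ and $w$ are optimal at $b$.

Let $a^w$ assign each user to the lowest-numbered message attaining $u_i(w)$. By general position, fewer than $m^2$ users have more than one such message. If $w$ is optimal at $b$, then $a^w$ agrees with every optimal allocation on all other users. Hence, for $j\ge2$,
$$w_j>0\ \Rightarrow\ L_j(a^w)\le b_j+m^2,\qquad w_j<r_j\ \Rightarrow\ L_j(a^w)\ge b_j-m^2.\tag{2}$$
In particular, $V(b)-F(a^w,b)\le C$.

If also $b_j>0$, then $w_j>0$, and under Assumption 1 we have $w_j\ge r_1$. Otherwise no user would choose $j$, and the last term of (1) would be positive at an optimal allocation.

Let $\mathcal M(w,w')=\{i:a^w(i)\ne a^{w'}(i)\}$ be the set of users who move when prices change.

**Lemma 1.** *Let $w$ and $w'$ be optimal at $b$ and $b'$. There is a constant $C_1$, depending only on $m$ and $r$, such that*
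$$\sum_{i\in\mathcal M(w,w')}u_i(w')\le C_1(1+\|b-b'\|).$$
*Moreover, if $b_j<b'_j$ for every $j\ge2$, then $w\le w'$.*

Proofs not given in the text are in the Appendix.

## 6. The Reservation Algorithms

The *noise* of a set of contacts is the vector whose $j$th coordinate is the number of clicks on message $j$ minus the sum of the corresponding probabilities. If contacts are listed one at a time, noise accumulates as a martingale with increments bounded by 1.

Put $\Lambda=9\sqrt{n\log n}$. By Azuma's inequality, the noise $\xi$ of any given cycle, or of the whole day, satisfies
$$\mathbf P(\|\xi\|>\Lambda/3)\le2mn^{-4}.\tag{3}$$
Fix $w^*$ optimal at $c$, and write $a=a^{w^*}$. Let $\mathcal W$ be the compact set of price vectors that are optimal at some $b$ with $\|b-c\|\le\Lambda$.

Give each user a *size* $s_i>0$. For each ordered pair $j\ne k$, list the users with $a^w(i)=j$ in decreasing order of $p_{ik}/p_{ij}$. Take the shortest initial segment of total size greater than $\Delta$, or the whole list if there is none. The *reserved set* $R(w,\Delta)$ is the union of these segments. Its total size is at most $m^2(\Delta+\max_is_i)$.

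**Lemma 2.** *If $\mathcal M(w,w')$ has total size at most $\Delta$, then $\mathcal M(w,w')\subseteq R(w,\Delta)$.*

*Proof.* Suppose an unreserved user moves from $j$ to $k$. Then $w'_k>0$. Every user in the segment for $(j,k)$ has a strictly larger ratio, and so strictly prefers $k$ to $j$ at $w'$. All these users move, and their total size exceeds $\Delta$, a contradiction. $\square$

Let $\theta=2C_1/r_1$. Since $u_i\ge r_1p_{i1}$, Lemma 1 gives
$$\sum_{i\in\mathcal M(w,w')}p_{i1}\le\theta\max(1,\|b-b'\|).\tag{4}$$

**Iterated Reservation.** Replace $K$ by $\min(K,\lceil\log_2\log n\rceil)$, which changes $\Phi_K(n)$ by at most a constant factor. Use sizes $s_i=p_{i1}$. For a sufficiently large constant $A\ge3$, set $\Delta_0=n$ and $\Delta_k=A\sqrt{\Delta_{k-1}\log\Delta_{k-1}}$. In cycle $k=1,\dots,K$:

1. Let $b^k$ be $c$ minus the noise of all earlier cycles. Find $w^k$ optimal at $b^k$ for the full user pool.
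2. If $k<K$, send message $a^{w^k}(i)$ to every uncontacted user $i$ outside $R^k=R(w^k,\theta\Delta_k)$.
3. If $k=K$, send message $a^{w^K}(i)$ to every uncontacted user $i$.

Without Assumption 1, a price can be close to zero. Excess clicks on that message are then cheap, while missing clicks remain expensive. The second algorithm adds a safety margin for this reason.

**Hedged Reservation.**

1. Find $\bar w$ optimal at $c+2\Lambda\mathbf 1$. Its coordinates are positive. Set $s_i=u_i(\bar w)$ and $h_j=\min(\Lambda/3,\sqrt\Lambda/\bar w_j)$.
2. In the first cycle, send $a(i)$ to every user $i$ outside $R=R(w^*,8C_1\Lambda)$. Observe the noise $\xi$.
3. Find $w'$ optimal at $c-\xi+h$. In the second cycle, send $a^{w'}(i)$ to every $i\in R$.

## 7. Overview of Analysis

Consider any policy $\Pi$, with final assignment $Y$ and total noise $\delta$. Since $D_j=L_j(Y)+\delta_j$, its reward is $F(Y,c-\delta)+r\cdot\delta$. Define its *hindsight loss* by
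$$G^\Pi=V(c-\delta)-F(Y,c-\delta)\in[0,Cn].$$
For an assignment $y$, let $Q(y)$ be the diagonal matrix with entries $Q_j(y)=\sum_{i:y(i)=j}p_{ij}(1-p_{ij})$. Put $\Sigma=Q(a)$. Throughout, $Z$ is an independent standard Gaussian vector of the appropriate dimension. Our benchmark is
$$\bar V=\mathbf E\,V(c-\Sigma^{1/2}Z).$$
Because $\mathbf E\delta=0$,
$$\bar V-V^\Pi=\bigl(\bar V-\mathbf E\,V(c-\delta)\bigr)+\mathbf EG^\Pi.\tag{5}$$

The first gap measures the effect of the policy's control over its noise. Section 8 bounds it for every policy, including OPT, by a small error plus $C\sqrt{\mathbf EG^\Pi}$. Manipulating the noise thus earns at most about the square root of what it costs. Section 9 bounds the second gap, $\mathbf EG^\Pi$, for our algorithms.

## 8. Bound on the First Gap

We first identify the directions in which noise matters. Let $d$ be the dimension of the span of $\mathcal W-w^*$. Choose $d$ vectors in $\mathcal W-w^*$ that span a parallelotope of maximum volume, and let $B$ have these vectors as rows. This is a barycentric spanner (Awerbuch and Kleinberg 2008). By Cramer's rule, every $w\in\mathcal W$ satisfies $w-w^*=B^\top\alpha(w)$ with $\alpha(w)\in[-1,1]^d$. Therefore
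$$V(c-z)=f(Bz)-(r-w^*)\cdot z\qquad\text{for }\|z\|\le\Lambda,\tag{6}$$
where $f(X)=\min_{w\in\mathcal W}[H(w,c)+\alpha(w)\cdot X]$ is concave and $C$-Lipschitz. If $d=0$, then $f$ is constant and the matrix statements below are vacuous.

Let $J=\{j:w_j<r_j\text{ for some }w\in\mathcal W\}$. The entries of $B$ are bounded, and its columns outside $J$ vanish. Under Assumption 1, all prices in $\mathcal W$ are at least $r_1$, so (2) and (4) give
$$|L_j(a)-c_j|\le C\Lambda\qquad(j\in J).\tag{7}$$

Two almost optimal assignments can have variances $Q_j$ that differ by order $n$. The next theorem shows that the difference nearly disappears after applying $B$. We write $\preceq$ for the positive semidefinite order.

**Theorem 1.** *Let $\|b-c\|\le\Lambda$, let $y$ be any assignment, and put $g=V(b)-F(y,b)$. Then*
$$\pm B(Q(y)-\Sigma)B^\top\preceq C\Lambda I+CgI.\tag{8}$$
*Under Assumption 1,*
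$$\pm B(Q(y)-\Sigma)B^\top\preceq C\Lambda BB^\top+CgI.\tag{9}$$

The reason is the form $p-p^2$ of the Bernoulli variance. Suppose every user receives a best message at prices $w$. The variance of the price-weighted clicks is then $\sum_jw_j^2L_j-\sum_iu_i(w)^2$. The first sum depends only on the loads and the second only on the users. Neither depends on who receives which message.

We now turn covariance bounds into bounds on expectations. In the next two lemmas, $X=\sum_{s=1}^n\xi_sq_s$ is a martingale in $\mathbb R^d$. The vectors $q_s$ are predictable with norm at most $C$. The scalars $\xi_s\in[-1,1]$ have conditional mean zero and conditional variance $v_s$. Put $\Gamma=\sum_sv_sq_sq_s^\top$ and
$$U(z,T)=\mathbf Ef(z+T^{1/2}Z),$$
where the expectation is over $Z$ alone.

**Lemma 3.** *Let $S$ be deterministic with $0\preceq S\preceq CnI$, and put $\lambda=1+\lambda_{\max}(\Gamma-S)^+$. Then*
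$$\bigl|\mathbf E\,U(X,S-\Gamma+2\lambda I)-U(0,S)\bigr|\le C(\log n+\mathbf E\sqrt\lambda).$$

**Lemma 4.** *Let $S_0$ and $\Psi$ be deterministic with $0\preceq S_0,\Psi\preceq CnI$. Suppose that $\pm(\Gamma-S_0)\preceq\Psi+gI$ for a random variable $g\ge0$. Then*
$$|\mathbf Ef(X)-U(0,S_0)|\le U(0,S_0)-U(0,S_0+9\Psi)+C(\log n+\mathbf E\sqrt g).$$

Lemma 4 uses concavity to measure the effect of $\Psi$ against the background variance $S_0$. This is what allows errors below $n^{1/4}$. Under big-data scaling, a direct estimate is available instead.

**Lemma 5.** *In setting (iii), for all $z$,*
$$|V(c-z)-V(c)+(r-w^*)\cdot z|\le C(1+\|z\|^2/n).$$

Let $\varepsilon_n$ equal $(n\log n)^{1/4}$, $\log n$ and $1$ in settings (i), (ii) and (iii), respectively.

**Theorem 2.** *In each setting, every policy $\Pi$ satisfies*
$$|\bar V-\mathbf E\,V(c-\delta)|\le C\bigl(\varepsilon_n+\sqrt{\mathbf EG^\Pi}\bigr).$$

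*Proof.* In setting (iii), apply Lemma 5 to $\delta$ and to $\Sigma^{1/2}Z$. Both have mean zero and second moment $O(n)$, so both expectations equal $V(c)+O(1)$.

For the other settings, put $S_0=B\Sigma B^\top$. The two sides of (6) differ by at most $C\|z\|$ for any $z$. By (3) and the Gaussian tail bound,
$$\mathbf E\,V(c-\delta)=\mathbf Ef(B\delta)+O(1),\qquad\bar V=U(0,S_0)+O(1).$$
The martingale $X=B\delta$ has $\Gamma=BQ(Y)B^\top$. Theorem 1, with $y=Y$ and $b=c-\delta$, lets us apply Lemma 4 with
$$g=CG^\Pi+Cn\mathbf 1\{\|\delta\|>\Lambda\}.$$
By (3), $\mathbf E\sqrt g\le C(1+\sqrt{\mathbf EG^\Pi})$. It remains to bound $U(0,S_0)-U(0,S_0+9\Psi)$.

In setting (i), take $\Psi=C\Lambda I$. Since $f$ is Lipschitz, the difference is $O(\sqrt\Lambda)=O(\varepsilon_n)$.

In setting (ii), take $\Psi=C\Lambda BB^\top$. Assumption 2 and (7) give $\Sigma_{jj}\ge\kappa(\kappa c_j-C\Lambda)\ge\kappa^3n/2$ for $j\in J$. Couple the two Gaussian vectors as $B\Sigma^{1/2}Z$ and $B(\Sigma+9C\Lambda I)^{1/2}Z$. The difference is then at most a constant times
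$$\sum_{j\in J}\Bigl(\sqrt{\Sigma_{jj}+9C\Lambda}-\sqrt{\Sigma_{jj}}\Bigr)=O(\Lambda/\sqrt n)=O(\sqrt{\log n}).\qquad\square$$

## 9. Bound on the Second Gap

The rate $\Phi_K$ comes from the schedule of reservation levels.

**Lemma 6.** *Fix $A>0$. Let $x_0\in[\kappa n,n]$ and $x_k=A\sqrt{x_{k-1}\log x_{k-1}}$. If $x_0,\dots,x_{K-1}\ge3$, then $\sqrt{x_{K-1}}\asymp\Phi_K(n)$, with constants depending only on $A$ and $\kappa$.*

**Theorem 3.** *On every instance, Hedged Reservation has $\mathbf EG\le C(n\log n)^{1/4}$. Under Assumption 1, Iterated Reservation has $\mathbf EG\le C\Phi_K(n)$.*

Both algorithms end close to an assignment that is optimal for the capacities used in their last cycle. Their hindsight loss is therefore governed by the noise of that cycle.

## 10. Asymptotic Regret of the Reservation Algorithms

**Theorem 4.** *The following bounds hold with $C$ independent of $n$ and $K$.*

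1. *For all clickthrough probabilities and capacities, Hedged Reservation uses two cycles and has regret at most $C(n\log n)^{1/4}$.*
2. *Under Assumptions 1 and 2, Iterated Reservation uses at most $K$ cycles and has regret at most $C(\Phi_K(n)+\log n)$.*
3. *Under Assumptions 1 and 3, almost surely for all large $n$ and all $K$, Iterated Reservation has regret at most $C\Phi_K(n)$.*

*In each of these settings, $|V^{OPT}-\bar V|\le C\varepsilon_n$, and every policy satisfies*
$$\tfrac12\mathbf EG^\Pi-C\varepsilon_n\le V^{OPT}-V^\Pi\le\tfrac32\mathbf EG^\Pi+C\varepsilon_n.\tag{10}$$

*Proof.* Combine (5), Theorem 2 and the inequality $C\sqrt x\le x/2+C^2/2$. For every policy,
$$\tfrac12\mathbf EG^\Pi-C\varepsilon_n\le\bar V-V^\Pi\le\tfrac32\mathbf EG^\Pi+C\varepsilon_n.$$
The left inequality, applied to OPT, gives $V^{OPT}\le\bar V+C\varepsilon_n$.

By Theorem 3, some policy has $\mathbf EG\le C\varepsilon_n$. We may use Hedged Reservation in setting (i), and Iterated Reservation with $K=\lceil\log_2\log n\rceil$ otherwise. The right inequality then gives $V^{OPT}\ge\bar V-C\varepsilon_n$. This proves (10), and the three regret bounds follow from Theorem 3. $\square$

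## 11. Lower Bound on the Regret of Any Algorithm

By (10), a policy with small regret must meet every binding capacity almost exactly. The number of cycles limits how well this can be done.

**Lemma 7.** *Suppose $\kappa n\le c_j<\infty$ and $p_{ij}\le1-\kappa$ for all $i$. Every policy with at most $K$ cycles has $\mathbf E|D_j-c_j|\ge\Phi_K(n)/C-C$.*

Let $\mathbf e_j$ denote the $j$th unit vector.

**Theorem 5.** *Suppose that Assumption 1 holds, that $p_{ik}\le1-\kappa$ for all $i$ and all $k\ge2$, and that some message $j\ge2$ is strictly binding, in the sense that*
$$V(c+\kappa n\mathbf e_j)-V(c)\ge\kappa^2n.$$
*Then every policy with at most $K$ cycles has regret at least $\Phi_K(n)/C-C\log n$. If Assumption 3 also holds, then almost surely for all large $n$ the regret is at least $\Phi_K(n)/C-C$.*

*Proof.* Assumption 2 holds, and the binding condition forces $c_j\le n$. If $w$ is optimal at $b$ with $\|b-c\|\le\Lambda$, then
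$$(r_j-w_j)\kappa n\ge V(b+\kappa n\mathbf e_j)-V(b)\ge\kappa^2n-C\Lambda.$$
The last term also absorbs the perturbation to general position. Hence $r_j-w_j\ge\kappa/2$, and we already know that $w_j\ge r_1$.

On the event $\|\delta\|\le\Lambda$, identity (1) at $b=c-\delta$ now gives
$$G^\Pi\ge\min(r_1,\kappa/2)\,|D_j-c_j|.$$
By (3), the complementary event contributes $O(1)$ to $\mathbf E|D_j-c_j|$. Lemma 7 and (10) complete the proof. $\square$

The hypotheses hold in Example 1 if $c_2$ is changed to $n/4$. They also hold almost surely for large $n$ under Assumption 3, for a suitable $\kappa$, when $\bar p<1$, $m=2$, $r_2>r_1$ and $c_2/n$ is a small positive constant. Indeed, the users with $r_2p_{i2}-r_1p_{i1}\ge(r_2-r_1)p_{i2}/2$ then supply more than $2c_2$ expected clicks, so $V$ has slope at least $(r_2-r_1)/2$ on $[0,2c_2]$.

On these big-data instances, the best $K$-cycle regret plus one is $\Theta(\Phi_K(n))$, uniformly in $K$. In particular, bounded regret is attainable exactly when $K\ge\log_2\log n-O(1)$.

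## References

Awerbuch, B., R. Kleinberg. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* **74**(1) 97–114.

Bartroff, J. 2006. Optimal multistage sampling in a boundary-crossing problem. *Sequential Analysis* **25**. arXiv:1105.2322.

Belloni, A., R. I. Oliveira. 2018. A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* **66**(7) 2993–3009.

Freedman, D. A. 1975. On tail probabilities for martingales. *Annals of Probability* **3**(1) 100–118.

Jasin, S., S. Kumar. 2012. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* **37**(2) 313–345.

Perchet, V., P. Rigollet, S. Chassang, E. Snowberg. 2016. Batched bandit problems. *Annals of Statistics* **44**(2) 660–681.

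Reiman, M. I., Q. Wang. 2008. An asymptotically optimal policy for a quantity-based network revenue management problem. *Mathematics of Operations Research* **33**(2) 257–282.

Röllin, A. 2018. On quantitative bounds in the mean martingale central limit theorem. *Statistics & Probability Letters* **138**. arXiv:1710.09115.

Wang, X., V.-A. Truong, S. Zhu, Q. Zhang. Dynamic optimization of mobile push advertising campaigns. Manuscript submitted to *Management Science*.

Wu, W., Y. Wei, A. Rinaldo. 2025. Uncertainty quantification for Markov chain induced martingales with application to temporal difference learning. Preprint.

Yan, C., W. Wang, L. Ying. 2024. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

## 12. Appendix

### Proof of Lemma 1

Users with a tie at $w$ or $w'$ change each sum in the first part of the proof by at most $C$, so we disregard them there. Put $\rho_j=w'_j/w_j\in[0,\infty]$, with $0/0=1$. A user who moves from $j$ to $k$ has $w_jp_{ij}>w_kp_{ik}$ and $w'_kp_{ik}>w'_jp_{ij}$. Hence $\rho_j<\rho_k$.

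Fix $k$ with $\rho_k>1$, and let $S=\{j:\rho_j\ge\rho_k\}$. Every $j\in S$ has $w_j<r_j$ and $w'_j>0$. By (2),
$$\sum_{j\in S}w'_j\bigl(L_j(a^{w'})-L_j(a^w)\bigr)\le C(1+\|b-b'\|).$$
No user leaves $S$. A user moving within $S$ contributes a nonnegative amount to the left side, and a user entering $S$ contributes $u_i(w')$. Every user moving to $k$ enters $S$. Summing over $k$ bounds $\sum u_i(w')$ over all movers whose destination has $\rho_k>1$.

Exchanging $w$ and $w'$ gives the same bound for $\sum u_i(w)$ over movers whose origin has $\rho_j<1$. A mover with $\rho_k\le1$ belongs to this second group and satisfies $u_i(w')=w'_kp_{ik}\le u_i(w)$. This proves the first claim.

For the second claim, suppose $S=\{j:w'_j<w_j\}$ is nonempty. Let $x$ and $x'$ be optimal allocations at $b$ and $b'$. If $x'_{ij}>0$ with $j\in S$, then for every $k\notin S$,
$$w_kp_{ik}\le w'_kp_{ik}\le w'_jp_{ij}<w_jp_{ij}.$$
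Thus $x$ allocates this user entirely to $S$. The user contributes $u_i(w)$ to $\sum_Sw_jL_j(x)$, and at most that much to $\sum_Sw_jL_j(x')$. Since all terms of (1) vanish at optimal pairs,
$$\sum_Sw_jb'_j\le\sum_Sw_jL_j(x')\le\sum_Sw_jL_j(x)\le\sum_Sw_jb_j.$$
This contradicts $b_j<b'_j$ on $S$. $\square$

### Proof of Theorem 1

*Proof of (8).* Every $w\in\mathcal W$ is optimal at a point within $2\Lambda$ of $b$. Hence
$$H(w,b)-F(y,b)\le g+C\Lambda.\tag{11}$$
Let $v=w-w^*$ and $v'=w'-w^*$ be rows of $B$. Since $v_1=0$,
$$v^\top Q(y)v'=\sum_{j\ge2}v_jv'_jL_j(y)-\sum_i\bigl(v_{y(i)}p_{i,y(i)}\bigr)\bigl(v'_{y(i)}p_{i,y(i)}\bigr).$$
Both $w_j+w_j^*$ and $(r_j-w_j)+(r_j-w_j^*)$ are at least $|v_j|$. Applying (1) and (11) to $w$ and $w^*$ therefore gives
$$\sum_{j\ge2}|v_j|\,|L_j(y)-b_j|+\sum_i\bigl|v_{y(i)}p_{i,y(i)}-u_i(w)+u_i(w^*)\bigr|\le2(g+C\Lambda).$$
The same holds for $v'$. Consequently,
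$$v^\top Q(y)v'=\sum_{j\ge2}v_jv'_jb_j-\sum_i\bigl(u_i(w)-u_i(w^*)\bigr)\bigl(u_i(w')-u_i(w^*)\bigr)+O(g+\Lambda).$$
The two sums do not involve $y$. The formula also applies to $a$, for which $V(b)-F(a,b)\le C\Lambda$. Subtracting shows that every entry of $B(Q(y)-\Sigma)B^\top$ is $O(g+\Lambda)$, which proves (8).

*Proof of (9).* We represent the difference between $a$ and $y$ as a flow that is almost a circulation.

**Step 1: the network.** Let $w^0\in\mathcal W$ be optimal at $b$, and write $u_i=u_i(w^0)$. Put
$$g_i=u_i-w^0_{y(i)}p_{i,y(i)},\qquad\ell_j=(b_j-L_j(y))^+\quad(j\in J).$$
By (1) and $w^0_j\ge r_1$,
$$\sum_ig_i\le g,\qquad(r_j-w^0_j)\ell_j\le g,\qquad(L_j(y)-b_j)^+\le g/r_1.\tag{12}$$
Together with (7), this gives
$$L_j(y)-L_j(a)=-\ell_j+O(g+\Lambda)\qquad(j\in J).\tag{13}$$

Let $N=R(w^*,\theta\Lambda)$ with sizes $p_{i1}$. Then $\sum_{i\in N}p_{i1}\le C\Lambda$. By (4) and Lemma 2, every $i\notin N$ has $a^w(i)=a(i)$ for all $w\in\mathcal W$.

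Form a directed multigraph whose vertices are the messages, with all messages outside $J$ merged into one vertex $o$. Loops are allowed. Each arc $e$ has a tail $e^-$, a head $e^+$ and two weights $\phi^{(\nu)}_e$, for $\nu=1,2$.

- For each pair of messages $j\ne k$, there is a *user arc* from $j$ to $k$. Its weight $\phi^{(\nu)}$ is the sum of $u_i^\nu$ over users $i\notin N$ with $a(i)=j$ and $y(i)=k$.
- For each $j\in J$, there is a *slack arc* from $o$ to $j$ with weight $\phi^{(\nu)}=(w^0_j)^\nu\ell_j$.

Delete arcs of weight zero, and note that $\phi^{(2)}\le C\phi^{(1)}$. Let $\operatorname{net}_j$ denote inflow minus outflow at $j$. For $j\in J$, (12), (13) and the bound on $N$ give
$$\operatorname{net}_j\phi^{(\nu)}=\sum_{y(i)=j}(w^0_jp_{ij})^\nu-\sum_{a(i)=j}(w^0_jp_{ij})^\nu-(w^0_j)^\nu\bigl(L_j(y)-L_j(a)\bigr)+O(g+\Lambda).$$
Taking $\nu=1$ and $\nu=2$, we obtain
$$\operatorname{net}_j\phi^{(1)}=O(g+\Lambda),\qquad\operatorname{net}_j\phi^{(2)}=-(w^0_j)^2\bigl(Q_j(y)-Q_j(a)\bigr)+O(g+\Lambda).\tag{14}$$

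The first bound also holds at $o$, because net inflows sum to zero. Decompose $\phi^{(1)}$ into cycles and simple paths from vertices with net outflow to vertices with net inflow. The cycles form a circulation $\phi^\circ\ge0$ with $0\le\phi^{(1)}_e-\phi^\circ_e\le C(g+\Lambda)$ on every arc.

**Step 2: the cost of the circulation.** Fix $w\in\mathcal W$ and put $\rho_j=w_j/w^0_j\le C$. This ratio equals 1 outside $J$, so it is well defined at $o$.

A user on the arc from $j$ to $k$ weakly prefers $j$ at $w$. That is, $\rho_ju_i\ge\rho_k(u_i-g_i)$, and so $(\rho_k-\rho_j)^+u_i\le Cg_i$. On a slack arc,
$$w^0_j\ell_j(\rho_j-1)^+\le(r_j-w^0_j)\ell_j\le g.$$
Hence $\sum_e\phi^\circ_e(\rho_{e^+}-\rho_{e^-})^+\le Cg$. A circulation satisfies $\sum_e\phi^\circ_e(\rho_{e^+}-\rho_{e^-})=0$, so
$$\sum_e\phi^\circ_e\,|\rho_{e^+}-\rho_{e^-}|\le Cg.$$
Let $\beta_j=B\mathbf e_j/w^0_j$, so that $\beta_o=0$. Each coordinate of $\beta$ is the difference of two ratio functions of this kind. Therefore
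$$\sum_e\phi^\circ_e\,\|\beta_{e^+}-\beta_{e^-}\|_2\le Cg.\tag{15}$$

**Step 3: the covariance.** Put $\psi_e=\phi^{(2)}_e\phi^\circ_e/\phi^{(1)}_e$. Then $0\le\psi_e\le C\phi^\circ_e$ and $|\phi^{(2)}_e-\psi_e|\le C(g+\Lambda)$. By (14),
$$B(Q(y)-\Sigma)B^\top=-\sum_e\psi_e\bigl(\beta_{e^+}\beta_{e^+}^\top-\beta_{e^-}\beta_{e^-}^\top\bigr)+\sum_{j\in J}O(g+\Lambda)\,\beta_j\beta_j^\top,$$
where the $O(\cdot)$ terms are scalars. The vectors $\beta_j$ are bounded, so the first sum has norm at most $Cg$ by (15). The second sum lies between $\pm C(g+\Lambda)BB^\top$. Since $BB^\top\preceq CI$, inequality (9) follows. $\square$

### Proof of Lemma 3

Let $X_s$ and $\Gamma_s$ be the partial sums, and define
$$\lambda_s=1+\lambda_{\max}(\Gamma_s-S)^+,\qquad T_s=S-\Gamma_s+2\lambda_sI\succeq\lambda_sI.$$
Both are predictable, and $\lambda_s$ is nondecreasing from $\lambda_0=1$ to $\lambda_n=\lambda$. We pass from $U(X_{s-1},T_{s-1})$ to $U(X_s,T_s)$ through $U(X_{s-1},T_s')$, where
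$$T'_s=T_{s-1}+2(\lambda_s-\lambda_{s-1})I=T_s+v_sq_sq_s^\top.$$

A Gaussian vector with covariance $T_{s-1}$ has an independent summand $\sqrt{\lambda_{s-1}}Z$. Rescaling this summand produces covariance $T'_s$. Since $f$ is Lipschitz and the square root is concave,
$$|U(X_{s-1},T'_s)-U(X_{s-1},T_{s-1})|\le C\bigl(\sqrt{\lambda_s}-\sqrt{\lambda_{s-1}}\bigr).$$
These errors sum to at most $C\sqrt\lambda$.

Next, condition on the past and put $\varphi(x)=U(X_{s-1}+xq_s,T_s)$. Differentiating $f$ once and the Gaussian density twice gives
$$|\varphi'''|\le C\,\mathbf E\bigl|(q_s^\top T_s^{-1/2}Z)^2-q_s^\top T_s^{-1}q_s\bigr|\le Cq_s^\top T_s^{-1}q_s.$$
We have $U(X_s,T_s)=\varphi(\xi_s)$ and $U(X_{s-1},T'_s)=\mathbf E\varphi(\sqrt{v_s}Z_1)$. The variables $\xi_s$ and $\sqrt{v_s}Z_1$ have the same first two moments, and their third absolute moments are at most $2v_s$. By Taylor's theorem, the conditional expectations differ by at most
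$$Cv_sq_s^\top T_s^{-1}q_s\le C\log(1+v_sq_s^\top T_s^{-1}q_s)=C(\log\det T'_s-\log\det T_s).$$
The inequality holds because $v_sq_s^\top T_s^{-1}q_s$ is bounded.

Finally, $T'_s\preceq(\lambda_s/\lambda_{s-1})^2T_{s-1}$ and $\det T_n\ge1$. Hence
$$\sum_s(\log\det T'_s-\log\det T_s)\le\log\det T_0+2d\log\lambda\le C(\log n+\sqrt\lambda).$$
Since $T_0=S+2I$, we also have $|U(0,T_0)-U(0,S)|\le C$. Summing the errors proves the lemma. $\square$

### Proof of Lemma 4

By concavity of $f$, the function $U(z,T)$ is nonincreasing in $T$. Also $|U(z,T+xI)-U(z,T)|\le C\sqrt x$ for $x\ge0$. Write $\eta=C(\log n+\mathbf E\sqrt g)$ with $C$ sufficiently large, and put $\chi(\alpha)=\mathbf E\,U(X,\alpha\Psi)$.

For $\alpha\in\{0,8\}$, apply Lemma 3 with $S=S_0+(1+\alpha)\Psi$. Then $\lambda\le1+g$, and $T=S-\Gamma+2\lambda I$ satisfies $T+gI\succeq\alpha\Psi$. Thus
$$\chi(\alpha)\ge U(0,S_0+(1+\alpha)\Psi)-\eta\ge U(0,S_0+9\Psi)-\eta.\tag{16}$$
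When $\alpha=0$, we also have $T\preceq2\Psi+(2+3g)I$. Thus
$$\chi(2)\le U(0,S_0+\Psi)+\eta\le U(0,S_0)+\eta.\tag{17}$$

Concavity gives $f(X)\le2f(X+W)-f(X+2W)$ for $W=(2\Psi)^{1/2}Z$. Taking expectations and using (16) and (17),
$$\mathbf Ef(X)\le2\chi(2)-\chi(8)\le2U(0,S_0)-U(0,S_0+9\Psi)+3\eta.$$
This is the required upper bound. The lower bound is (16) with $\alpha=0$. $\square$

### Proof of Lemma 5

For each $l\ge2$, divide $[r_1,r_l]$ into consecutive open intervals of length $n^{-1/2}$, discarding any remainder. With each interval associate the *cell* of profiles $p\in\mathcal P$ for which

- $p_1\ge\bar p/2$,
- $r_kp_k<r_1p_1$ for all $k\ne1,l$, and
- $r_1p_1/p_l$ lies in the interval.

There are $O(\sqrt n)$ cells, each of probability at least $n^{-1/2}/C$. By the Chernoff bound and the Borel–Cantelli lemma, almost surely for all large $n$, every cell contains at least $\sqrt n/C$ users.

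Let $\|z\|<\kappa n$, and let $w$ be optimal at $c-z$. All coordinates of $w$ and $w^*$ are at least $r_1$. At least $\sqrt n\,|w_l-w^*_l|-2$ intervals lie between $w_l$ and $w_l^*$. Each user in their cells chooses message 1 at one of these price vectors and message $l$ at the other, and has $p_{i1}\ge\bar p/2$. By (4),
$$|w_l-w_l^*|\le C(\sqrt n+\|z\|)/n.$$
Duality gives
$$V(c)-(r-w)\cdot z\le V(c-z)\le V(c)-(r-w^*)\cdot z.$$
The two bounds differ by at most $C\|z\|(\sqrt n+\|z\|)/n\le C(1+\|z\|^2/n)$.

For $\|z\|\ge\kappa n$, the Lipschitz bound $C\|z\|\le C\|z\|^2/(\kappa n)$ suffices. $\square$

### Proof of Lemma 6

Put $\ell_k=\log x_k\ge1$, so that $\ell_{k+1}=\frac12\ell_k+\frac12\log\ell_k+\log A$. Then
$$\bigl|\sqrt{\ell_{k+1}}-\sqrt{\ell_k/2}\bigr|\le\frac{|\frac12\log\ell_k+\log A|}{\sqrt{\ell_k/2}}\le C.$$
Iterating gives $\sqrt{\ell_k}=\sqrt{2^{-k}\log n}+O(1)$, and hence $\ell_k\asymp1+2^{-k}\log n$. With $L=1+2^{-K}\log n$, it follows that $\log\ell_k=\log L+O(K-k)$ for $k<K$. Unrolling the recursion,
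$$\ell_{K-1}=2^{1-K}\log n+\sum_{k=0}^{K-2}2^{k+1-K}\log\ell_k+O(1)=2^{1-K}\log n+(1-2^{1-K})\log L+O(1).$$
The right side equals $2\log\Phi_K(n)+O(1)$. $\square$

### Proof of Theorem 3

*Hedged Reservation.* By Lemma 1, every $w\in\mathcal W$ satisfies $w\le\bar w$, and $\mathcal M(w,\bar w)$ has total size at most $4C_1\Lambda$. Since
$$\mathcal M(w^*,w)\subseteq\mathcal M(w^*,\bar w)\cup\mathcal M(w,\bar w),$$
Lemma 2 gives $\mathcal M(w^*,w)\subseteq R$.

Let $\zeta$ be the noise of the second cycle. Because $\bar w_jp_{ij}\le s_i$ and $R$ has total size $O(\Lambda)$,
$$\mathbf E\zeta_j^2\le\sum_{i\in R}p_{ij}\le C\Lambda/\bar w_j.\tag{18}$$
By (3), we may restrict attention to the event $\|\xi\|,\|\zeta\|\le\Lambda/3$ at a cost of $O(1)$ in $\mathbf EG$. On this event $w'\in\mathcal W$, so $Y=a^{w'}$.

Apply (1) with prices $w'$ at $c-\delta$, and apply (2) at $c-\xi+h=(c-\delta)+\zeta+h$. This yields
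$$G\le H(w',c-\delta)-F(Y,c-\delta)\le C+\sum_{j\ge2}\Bigl[\bar w_j(h_j+|\zeta_j|)+r_j(|\zeta_j|-h_j)^+\Bigr].$$
We have $\bar w_jh_j\le\sqrt\Lambda$, and (18) gives $\bar w_j\mathbf E|\zeta_j|\le C\sqrt\Lambda$. If $h_j=\Lambda/3$, the last term vanishes on our event. Otherwise $h_j=\sqrt\Lambda/\bar w_j$, and
$$\mathbf E(|\zeta_j|-h_j)^+\le\mathbf E\zeta_j^2/h_j\le C\sqrt\Lambda.$$
Thus $\mathbf EG\le C\sqrt\Lambda\le C(n\log n)^{1/4}$.

*Iterated Reservation.* Since $A\ge3$, we have $\Delta_k\ge\max(3,n^{2^{-k}})$. Let $R^0$ be the whole pool, and put $b^{K+1}=c-\delta$.

Every user contacted in cycle $k$ or later lies in $R^{k-1}$. This set has total size at most $C\Delta_{k-1}$, with $C$ independent of $A$. As $p_{ij}\le p_{i1}$, each coordinate of $b^k-b^l$, for $l>k$, is a martingale sum with predictable variance at most $C\Delta_{k-1}$.

Freedman's (1975) inequality states that a martingale started at zero, with increments bounded by 1 and predictable variance at most $v$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2x))$. For a large enough constant $A$, it gives
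$$\mathbf P(\|b^k-b^K\|>\Delta_k)\le2m\Delta_{k-1}^{-3}\qquad(k<K).$$

A user contacted in cycle $k<K$ with a message other than $a^{w^K}(i)$ belongs to $\mathcal M(w^k,w^K)\setminus R^k$. By (4) and Lemma 2, this set is empty unless $\|b^k-b^K\|>\Delta_k$. In that case its total size is at most $\theta\|b^k-b^K\|$. The Cauchy–Schwarz inequality gives
$$\mathbf E\sum_{i:\,Y(i)\ne a^{w^K}(i)}p_{i1}\le C\sum_{k=1}^{K-1}\Delta_{k-1}^{1/2}\Delta_{k-1}^{-3/2}\le C\sum_{k=0}^{K-2}n^{-2^{-k}}\le C.$$
The last step uses $K\le\lceil\log_2\log n\rceil$.

Since $V(b^K)-F(a^{w^K},b^K)\le C$, we conclude that $\mathbf E[V(b^K)-F(Y,b^K)]\le C$. Therefore
$$\mathbf EG\le C+C\,\mathbf E\|b^K-b^{K+1}\|\le C\sqrt{\Delta_{K-1}},$$
and Lemma 6 completes the proof. $\square$

### Proof of Lemma 7

Condition on the policy's own randomness. Given the past, the number $N$ of clicks on message $j$ in a cycle is a sum of independent Bernoulli variables. Its mean $\mu$ and variance $\sigma^2$ satisfy $\kappa\mu\le\sigma^2\le\mu$. When $\sigma>0$, the Berry–Esseen theorem shows that the distribution function of $(N-\mu)/\sigma$ is within $1/\sigma$ of the standard normal one.

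Let $z$ be $c_j$ minus the clicks on $j$ before the cycle, and put $\eta=\sqrt\kappa/8$. Suppose $z\ge x_*$, where $x_*$ is a large constant. Call the cycle *cautious* if $\mu\le z-2\eta\sqrt{z\log z}$. We use three facts.

(a) In a cautious cycle, Chebyshev's inequality gives
$$\mathbf P\bigl(z-N<\eta\sqrt{z\log z}\bigr)\le\frac1{\eta^2\log z}.$$

(b) In a cycle that is not cautious, $\mathbf E(N-z)^+\ge z^{1/3}$. Indeed, $\sigma^2\ge\kappa z/2$, so
$$\mathbf P(N\ge z+\sigma)\ge\mathbf P\bigl(Z_1\ge1+\sqrt{(\log z)/8}\bigr)-1/\sigma\ge z^{-1/8},$$
and $\sigma z^{-1/8}\ge z^{1/3}$.

(c) In any cycle, $\mathbf E|N-z|\ge\sqrt z/C$. If $\mu\le z/2$, this follows from Jensen's inequality. Otherwise $\sigma^2\ge\kappa z/2$, and $\mathbf P(|N-z|\le\sigma/2)\le0.4+2/\sigma\le1/2$.

Set $x_0=\kappa n$ and $x_k=\eta\sqrt{x_{k-1}\log x_{k-1}}$. Enlarge $x_*$ so that $\eta^2\log x_*\ge6$ and $3\le\eta\sqrt{x\log x}\le x^{2/3}$ for all $x\ge x_*$.

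Suppose the sequence first falls below $x_*$ at an index $k\le K-1$. Lemma 6 gives $n^{2^{-K}}\le\Phi_{k+1}(n)\le C$. Then $\Phi_K(n)\le C$ and there is nothing to prove. So assume that $x_0,\dots,x_{K-1}\ge x_*$.

Let $z_k$ be the remaining capacity before cycle $k$, so that $z_1\ge x_0$. Follow the policy and stop at the first cycle $k$ such that $z_k<x_{k-1}$, or the cycle is not cautious, or $k=K$. This decision is made before the clicks of cycle $k$ are seen. By (a), the probability of stopping with $z_k<x_{k-1}$ is at most
$$\sum_{k=0}^{K-2}\frac1{\eta^2\log x_k}\le\frac3{\eta^2\log x_*}\le\frac12,$$
because $\log x_{k+1}\le\frac23\log x_k$.

Now suppose we stop with $z_k\ge x_{k-1}$. If $k<K$, the cycle is not cautious. Excess clicks cannot be undone, so (b) shows that the conditional expectation of $|D_j-c_j|$ is at least $x_{K-2}^{1/3}\ge\sqrt{x_{K-1}}$. If $k=K$, it is at least $\sqrt{x_{K-1}}/C$ by (c).

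Hence $\mathbf E|D_j-c_j|\ge\sqrt{x_{K-1}}/C$, and Lemma 6 completes the proof. $\square$
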